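# Two-Sample U-Statistic Processes with Data-Dependent Kernels: an $n(\log n)^{3/4}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehling, Rooch and Wendler found the limit of the two-sample U-statistic process of long-range dependent data for every fixed kernel of uniformly bounded variation in each variable. We ask what happens when the kernel is chosen from this class after the data have been seen. For functions of a Gaussian sequence with spectral density bounded away from zero, we show that the Hermite expansion holds uniformly over the class, with a remainder of exact order $n(\log n)^{3/4}$. This order is attained by Wilcoxon statistics after a monotone transformation of one sample. As a consequence, we obtain a necessary and sufficient condition on the memory for the degenerate part of the process to obey a uniform reduction principle.

## 1. Introduction

We study the two-sample U-statistic process
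$$U_n(\lambda,h)=\sum_{i=1}^{[n\lambda]}\ \sum_{j=[n\lambda]+1}^n h(X_i,X_j),\qquad 0\le\lambda\le1,$$
as a function of both the split point $\lambda$ and the kernel $h$. Such processes underlie many change-point tests. In applications, a score function, a tuning constant or a transformation of the data is often selected with the help of the sample. A limit theorem for fixed $h$ does not cover such a choice.

Dehling, Rooch and Wendler (2014), henceforth DRW, treat long-range dependent data by two methods. The first expands $h$ in Hermite polynomials. The second needs only that the sections $h(\cdot,y)$ and $h(x,\cdot)$ have uniformly bounded variation. Our question combines the two: *how accurate is the expansion of the first method for the worst kernel admitted by the second?*

After finitely many products of ordinary partial sums have been removed, a fixed kernel leaves a remainder $O_P(n)$. The integration by parts used by DRW bounds the worst remainder by $O_P(n^{3/2})$. We prove that its true order is $n(\log n)^{3/4}$. To our knowledge, this is new even for independent data.

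Earlier results that go beyond the linear part of a U-statistic concern much smaller classes. Dehling and Taqqu (1989) and Beutner and Zähle (2014) need kernels of bounded or locally bounded *bivariate* variation, which excludes the Wilcoxon kernel. Lévy-Leduc et al. (2011) treat one-parameter families of indicator kernels under long-range dependence. For independent data, Neumeyer (2004) and Clémençon, Limnios and Vayatis (2021) treat classes of Vapnik–Chervonenkis type. The class of DRW is not even a Glivenko–Cantelli class in the plane, because it contains half the indicator of every finite set of points with distinct coordinates.

The exponent $3/4$ is known from the discrepancy of independent points in a square; see Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989) and Talagrand (2014). From this work we take the chaining over Lipschitz functions and the construction by successive triangular perturbations. Its theorems do not apply here, since our roughly $n^2$ points $(X_i,X_j)$ are built from only $n$ observations. We deal with this by pruning exceptional Haar coefficients, and by reducing arbitrary curves to graphs, along which one sample can be held fixed.

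## 2. Definitions and Main Results

### 2.1. Data and kernels

Let $(\xi_i)_{i\ge1}$ be a stationary Gaussian sequence with mean $0$, variance $1$ and autocovariance function $\gamma$. The main case is that of long-range dependence,
$$\gamma(k)=L(k)k^{-D},\qquad 0<D<1,\tag{1}$$
with $L$ slowly varying. Throughout, we assume that for some $\kappa\in(0,1)$ and all finite real sequences $(a_i)$,
$$\operatorname{Var}\Big(\sum a_i\xi_i\Big)\ge\kappa\sum a_i^2.\tag{2}$$
This holds when the spectral density is bounded away from zero, as for fractional Gaussian noise and invertible long-memory FARIMA processes. The data are $X_i=G(\xi_i)$, where $G$ is measurable and $X_i$ has a continuous distribution function $F$.

For $1\le p<\infty$, the $p$-variation of a function $u$ is the supremum of $(\sum_k|u(x_k)-u(x_{k-1})|^p)^{1/p}$ over finite increasing sequences $(x_k)$.

**Definition 2.1.** The class $\mathcal K_p$ consists of all Borel kernels $h:\mathbb R^2\to\mathbb R$ whose sections $h(x,\cdot)$ and $h(\cdot,y)$ all have $p$-variation at most $1$. The class $\mathcal W\subset\mathcal K_1$ consists of the kernels $1_{\{y\le\psi(x)\}}$, where $\psi$ is continuous, strictly increasing and piecewise linear, with finitely many pieces and rational coefficients.

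Up to a constant factor, $\mathcal K_1$ is the class in Theorem 2.2 of DRW. We put
$$\omega_1(n)=(\log n)^{3/4},\qquad \omega_p(n)=n^{1-1/p}\quad(p>1).$$

### 2.2. The remainder of the Hermite expansion

Let $H_k$ be the $k$-th Hermite polynomial. For a finite set $A$ of indices, write
$$J_k(x)=E\big[1_{\{X_1\le x\}}H_k(\xi_1)\big],\qquad S_k(A)=\sum_{i\in A}H_k(\xi_i).$$
Fix an integer $q\ge0$ such that
$$\sum_{j\ge1}|\gamma(j)|^{q+1}<\infty.\tag{3}$$
Under (1), any $q\ge[1/D]$ will do. Define the signed measure $\alpha_A$ by
$$\sum_{i\in A}\delta_{X_i}=\sum_{k=0}^q\frac{S_k(A)}{k!}\,dJ_k+\alpha_A.\tag{4}$$
It is the short-range dependent part of the empirical measure; compare Betken and Düker (2022).

Given $\lambda$, let $A=\{1,\dots,[n\lambda]\}$ and $B=\{[n\lambda]+1,\dots,n\}$. The numbers $a_{kl}(h)=\iint h\,dJ_k\,dJ_l$ are the Hermite coefficients of $h(G(x),G(y))$. By (4),
$$\begin{aligned}U_n(\lambda,h)={}&\sum_{k,l\le q}\frac{a_{kl}(h)}{k!\,l!}S_k(A)S_l(B)\\&+\sum_{k\le q}\frac1{k!}\Big(S_k(A)\iint h\,dJ_k\,d\alpha_B+S_k(B)\iint h\,d\alpha_A\,dJ_k\Big)+R_n(\lambda,h),\end{aligned}$$
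where
$$R_n(\lambda,h)=\iint h\,d\alpha_A\,d\alpha_B.$$
Every term except $R_n$ is a product of two ordinary partial sums. The remainder $R_n$ is the U-statistic formed from the Hermite terms with both indices above $q$.

**Theorem 2.1.** *Assume (2) and (3).*

*(i) For every $p\ge1$ there is a constant $K$, depending only on $p$, $q$ and $\gamma$, such that for $n\ge2$*
$$E\sup_{0\le\lambda\le1}\ \sup_{h\in\mathcal K_p}|R_n(\lambda,h)|\le K\,n\,\omega_p(n).$$

*(ii) There are absolute constants $c,C>0$ with the following property. For every $\lambda\in(0,1)$, with probability tending to one,*
$$c\,r_n\le\sup_{h\in\mathcal W}|R_n(\lambda,h)|\le\sup_{h\in\mathcal K_1}|R_n(\lambda,h)|\le C\,r_n,\qquad r_n=\sqrt{\lambda(1-\lambda)}\;n(\log n)^{3/4}.$$

*(iii) For $p>1$ one has $\sup_{h\in\mathcal K_p}|R_n(\lambda,h)|\ge(2n)^{-1/p}|A||B|$. Thus the order in (i) is exact for every $p$.*

### 2.3. The degenerate part

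The error in the linear (Hájek) approximation of $U_n$ is
$$V_n(\lambda,h)=\sum_{i\in A}\sum_{j\in B}\iint h\;d(\delta_{X_i}-F)\,d(\delta_{X_j}-F).$$
Let $m=\min\{k\ge1:J_k\not\equiv0\}$ and $d_n^2=\operatorname{Var}\sum_{i\le n}H_m(\xi_i)$. The proof of Theorem 2.2 in DRW shows that $V_n=o_P(nd_n)$ for fixed $h\in\mathcal K_1$ and $mD<1$. The next theorem identifies the leading term of $V_n$ and says exactly when it does so uniformly. There is no restriction on $mD$.

**Theorem 2.2.** *Assume (1) and (2), and let $p\ge1$. Then*
$$\frac1{d_n^2}\sup_{0\le\lambda\le1}\ \sup_{h\in\mathcal K_p}\Big|V_n(\lambda,h)-\frac{a_{mm}(h)}{(m!)^2}S_m(A)S_m(B)\Big|\xrightarrow{P}0\tag{5}$$
*if and only if*
$$n\,\omega_p(n)=o(d_n^2).\tag{6}$$
*In that case, in $\ell^\infty([0,1]\times\mathcal K_p)$,*
$$d_n^{-2}V_n(\lambda,h)\xrightarrow{\mathcal D}\frac{a_{mm}(h)}{(m!)^2}\,Z_m(\lambda)\big(Z_m(1)-Z_m(\lambda)\big).$$
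*Here $Z_m$ is the standard Hermite process of order $m$ and index $1-mD/2$ if $mD<1$, and standard Brownian motion if $mD=1$.*

**Remark.** (i) For $p=1$, condition (6) holds if $mD<1$ and fails if $mD>1$. For $mD=1$ it says that $(\log n)^{-3/4}\sum_{j\le n}\gamma(j)^m\to\infty$.

(ii) For $mD<1$, condition (6) holds if $p<1/(mD)$ and fails if $p>1/(mD)$.

(iii) DRW do not assume (2), and we do not know whether it can be removed here. We also do not know whether the suprema in Theorem 2.1(ii), divided by $r_n$, converge.

## 3. A criterion in terms of Lipschitz graphs

This section is deterministic. Let $\mathcal S_p$ be the set of functions $h:[0,1]^2\to[-1,1]$ that are constant on the cells of a finite rectangular grid and whose sections have $p$-variation at most $1$. For Lipschitz functions $f,g$ on $[0,1]$, put
$$Q_h(f,g)=\iint h(x,y)\,df(x)\,dg(y).$$
If $h\in\mathcal S_1$ and $f(0)=g(0)=0$, integration by parts in one variable gives
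$$|Q_h(f,g)|\le2\min\big(\|f\|_{TV}\|g\|_\infty,\ \|f\|_\infty\|g\|_{TV}\big).\tag{7}$$
The following criterion gives a finer bound. Its proof is in the spirit of the decomposition of rectifiable curves into Lipschitz pieces by Jones (1990).

**Proposition 3.1.** *Let $f,g$ be Lipschitz functions on $[0,1]$, and suppose that*
$$|f(x)-f(x')|\,|g(y)-g(y')|\le\Lambda\,|x-x'|^{1/2}|y-y'|^{1/2}\tag{8}$$
*for all $x,x',y,y'$. Suppose also that for every $[a,b]\subset[0,1]$ and every $3$-Lipschitz function $\psi:[a,b]\to[0,1]$,*
$$\Big|\int_a^b\big(g(\psi(x))-g(\psi(a))\big)\,df(x)\Big|\le\Lambda(b-a),\tag{9}$$
*and that (9) holds with $f$ and $g$ interchanged. Then $|Q_h(f,g)|\le C\Lambda$ for all $h\in\mathcal S_1$, with an absolute constant $C$.*

*Proof.* For a Lipschitz curve $z=(x,y):[s,t]\to[0,1]^2$, define
$$\mathcal I(z)=\int_s^t\big(g(y(u))-g(y(s))\big)\,df(x(u)).$$

*Flat curves.* Call $z$ flat if all its forward increments lie in one closed cone of half-angle $\pi/8$. Since $\tan(3\pi/8)<3$, a flat curve runs monotonically through the graph of a $3$-Lipschitz function over one of the two axes. Reversing the orientation, or interchanging the two coordinates by partial integration, changes $|\mathcal I|$ by at most the product of the total increments of $f$ and $g$. Hence (8) and (9) give
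$$|\mathcal I(z)|\le3\Lambda\,|z(t)-z(s)|\quad\text{for flat }z.\tag{10}$$

*Simple arcs.* Let $z$ be a simple polygonal arc, parametrized by length. Write $\mathcal I(s,t)=\mathcal I(z|_{[s,t]})$ and $\ell(s,t)=|z(t)-z(s)|$. There is $\kappa_0>0$, depending on the arc, with $\ell(s,t)\ge\kappa_0(t-s)$. Since $f$ is Lipschitz and $g$ is bounded,
$$M=\sup_{s<t}\frac{|\mathcal I(s,t)|}{t-s-\ell(s,t)/2}$$
is finite. We claim that $M\le189\Lambda$.

Fix $s<t$ and write $\ell=\ell(s,t)$. Let $\mathcal C$ be the closed cone of half-angle $\pi/8$ around $z(t)-z(s)$. Choose a maximal set $\mathcal E\subset[s,t]$ that contains $s$ and $t$ and satisfies $z(v)-z(u)\in\mathcal C$ for all $u<v$ in $\mathcal E$. By maximality, $\mathcal E$ is closed.

Let $(u,v)$ be a gap of $\mathcal E$, that is, a component of its complement. If $z(v)-z(u)$ is not in the interior $\mathcal C^\circ$, we keep $[u,v]$ as one piece. Otherwise consider
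$$\{w\in(u,v):z(w)-z(u)\in\mathcal C^\circ\},\qquad\{w\in(u,v):z(v)-z(w)\in\mathcal C^\circ\}.$$
These sets are open and nonempty. They are disjoint, because a common point could be added to $\mathcal E$. By connectedness some $w\in(u,v)$ lies in neither, and we cut $[u,v]$ at $w$ into two pieces.

We obtain at most countably many pieces, none with its chord in $\mathcal C^\circ$. Let $S$ be the sum of their chord lengths and $|\mathcal E|$ the Lebesgue measure of $\mathcal E$. Projection onto the axis of $\mathcal C$ gives
$$\ell\le|\mathcal E|+S\cos(\pi/8).\tag{11}$$

Let $\bar z$ agree with $z$ on $\mathcal E$ and be affine on the gaps. Then $\bar z$ is flat, and
$$\mathcal I(s,t)=\mathcal I(\bar z)+\sum_{\text{gaps }(u,v)}\big(\mathcal I(u,v)-\mathcal I(\bar z|_{[u,v]})\big).$$
For a gap that has been cut, (8) gives
$$|\mathcal I(u,v)-\mathcal I(u,w)-\mathcal I(w,v)|\le\Lambda\big(\ell(u,w)+\ell(w,v)\big).$$
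Apply (10) to $\bar z$ and to the chords of the gaps, and apply the definition of $M$ to the pieces. This yields
$$\begin{aligned}|\mathcal I(s,t)|&\le3\Lambda\ell+4\Lambda S+M\big(t-s-|\mathcal E|-S/2\big)\\&\le M(t-s-\ell/2)-(M/27-7\Lambda)(|\mathcal E|+S).\end{aligned}$$
The second line uses (11) and $(1-\cos(\pi/8))/2>1/27$. Now $|\mathcal E|+S\ge\ell\ge\kappa_0(t-s-\ell/2)$. If $M>189\Lambda$, we could divide by $t-s-\ell/2$ and take the supremum to get $M\le M-\kappa_0(M/27-7\Lambda)<M$. This proves the claim.

*Kernels.* A simple closed polygon consists of two simple arcs. By the claim and (8), $|\oint g(y)\,df(x)|$ is at most $190\Lambda$ times its length. The oriented boundary of a union $\Omega$ of grid cells splits into edge-disjoint simple cycles. Green's formula therefore gives
$$\Big|\iint_\Omega df\,dg\Big|\le190\Lambda\operatorname{Per}(\Omega).$$
Finally, write $h=\int_0^1(1_{\{h>t\}}-1_{\{h<-t\}})\,dt$ and extend $h$ by zero outside the square. The integral of the perimeters of these level sets is the sum, over all grid edges, of the edge length times the absolute jump of $h$. Each row and column of the extension has variation at most $3$, so this sum is at most $6$. ∎

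## 4. Examples

### 4.1. The Wilcoxon statistic after a monotone transformation

A kernel in $\mathcal W$ gives the statistic $\sum_{i\in A}\sum_{j\in B}1_{\{X_j\le\psi(X_i)\}}$. For independent data we may take $q=0$, and then $R_n=V_n$. Each fixed $\psi$ satisfies $EV_n^2\le|A||B|$. By Theorem 2.1(ii), a suitable data-dependent $\psi$ makes $|V_n|$ of order $n(\log n)^{3/4}$. No kernel in the much larger class $\mathcal K_1$ exceeds this by more than a constant factor.

### 4.2. Adaptive robust scores

DRW propose kernels $\Psi(x-y)$ with a robust score function $\Psi$. More generally, let
$$\hat h_n(x,y)=\hat\Psi_n\big(\hat T_n(x)-\hat T_n(y)\big),$$
where $\hat T_n$ is monotone and $\hat\Psi_n$ has total variation at most $1$. Both may depend on the sample, and neither has to converge. Since $\hat h_n\in\mathcal K_1$, the linear approximation has error $O_P(d_n^2)$, uniformly in $\lambda$, whenever $mD<1$. If $\hat\Psi_n$ is odd, then $a_{mm}(\hat h_n)=0$ and the error is $o_P(d_n^2)$.

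### 4.3. Gaussian data

For $X_i=\xi_i$ we have $m=1$ and $J_1=-\varphi$, where $\varphi$ is the standard normal density. Integration by parts gives $|a_{11}(h)|\le\|\varphi\|_{TV}\|\varphi\|_\infty=1/\pi$ on $\mathcal K_1$. Equality holds for $h=1_{\{x>0,y>0\}}+1_{\{x\le0,y\le0\}}$. Under (1) and (2), therefore,
$$d_n^{-2}\sup_\lambda\sup_{h\in\mathcal K_1}|V_n(\lambda,h)|\xrightarrow{\mathcal D}\frac1\pi\sup_\lambda\big|B_H(\lambda)(B_H(1)-B_H(\lambda))\big|,$$
where $B_H$ is fractional Brownian motion with $H=1-D/2$.

### 4.4. Squared fractional Gaussian noise

Let $X_i=\xi_i^2$, where $(\xi_i)$ is fractional Gaussian noise with Hurst index $H>1/2$. Then $m=2$, and $d_n^2$ has order $n$, $n\log n$ or $n^{4H-2}$ according as $H<3/4$, $H=3/4$ or $H>3/4$. Thus (5) holds over $\mathcal K_1$ exactly when $H\ge3/4$. A remainder bound of order $n\log n$ would not decide the boundary case.

## 5. Proofs

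The letters $c,C$ denote positive constants that may change from line to line. The variables $\varepsilon_i,\varepsilon'_j$ are independent uniform signs. We use three standard facts; see de la Peña and Giné (1999) and Boucheron, Lugosi and Massart (2013).

* *Symmetrization.* Let $Y_i$ be independent centered bounded processes on a countable set, with the supremum norm, and let $y_i$ be nonrandom. For $s\ge1$,
$$\tfrac12\Big\|\sum\varepsilon_iY_i\Big\|_{L^s}\le\Big\|\sum Y_i\Big\|_{L^s}\le2\Big\|\sum\varepsilon_i(Y_i+y_i)\Big\|_{L^s}.$$
* *Hypercontractivity.* A linear or bilinear form $Y$ in random signs, with values in a normed space, satisfies $\|Y\|_{L^4}\le C\|Y\|_{L^1}$. A variable $Y$ in the $k$-th Wiener chaos satisfies $\|Y\|_{L^s}\le(s-1)^{k/2}\|Y\|_{L^2}$ for $s\ge2$.
* *Efron–Stein inequality.* If $Y$ is a function of independent variables and $Y^{(i)}$ is obtained by resampling the $i$-th one, then $\operatorname{Var}Y\le\sum_iE(Y-Y^{(i)})_+^2$.

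### 5.1. Upper bounds for random signs

**Lemma 5.1.** *Let $n\ge2$ and $1\le n_1,n_2\le n$.*

*(a) Let $\mathcal M_p$ be the set of $n_1\times n_2$ matrices with entries in $[-1,1]$ whose rows and columns have $p$-variation at most $1$. Then*
$$E\sup_{h\in\mathcal M_p}\Big|\sum_{i,j}\varepsilon_i\varepsilon'_jh_{ij}\Big|\le C_p\sqrt{n_1n_2}\;\omega_p(n).$$

*(b) Let $u$ range over the vectors in $[-1,1]^{n_1}$ of $p$-variation at most $1$. Then $E\sup_u|\sum\varepsilon_iu_i|\le\sqrt{n_1}\,\omega_p'(n)$, where $\omega_1'(n)=4$ and $1\le\omega_p'(n)=o(\omega_p(n)^{1/2})$.*

*Proof.* By Jensen's inequality, we may replace the signs by standard normal variables at the cost of a constant. We may also increase $n_1,n_2$ to the next powers of two, repeating the last row and column.

Let $N$ be the least integer with $2^N\ge n$. Let $W,\widetilde W$ be independent Brownian motions on $[0,1]$, interpolated linearly on the grid $2^{-N}\mathbb Z$. Viewing matrices as elements of $\mathcal S_p$, we have to prove for (a) that
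$$E\sup_h|Q_h(W,\widetilde W)|\le C_p\,\omega_p(n).$$
We use the Lévy–Ciesielski expansion
$$W=\sum_{j=-1}^{N-1}W_j,\qquad W_{-1}(x)=\zeta x,\qquad W_j=\sum_{k=0}^{2^j-1}\zeta_{jk}\Delta_{jk}\quad(j\ge0).$$
Here $\Delta_{jk}$ is the tent function with slopes $\pm2^{j/2}$ on the $k$-th dyadic cell of length $2^{-j}$. The coefficients are independent standard normal variables, and the derivatives $\Delta'_{jk}$ are orthonormal.

*Step 1: the case $p>1$, and part (b).* Let $1/p+1/p'=1$. The integral $|\int u\,d\Delta_{jk}|$ is at most $2^{-j/2}$ times the oscillation of $u$ on the cell. By Hölder's inequality,
$$E\sup_u\Big|\int u\,dW_j\Big|\le2^{-j/2}E\Big(\sum_k|\zeta_{jk}|^{p'}\Big)^{1/p'}\le C_p2^{j(1/p'-1/2)}.$$
Summation over $j$ proves (b) for $p>1$, because $(1/p'-1/2)_+<1/(2p')$. For $p=1$, part (b) follows from summation by parts and Doob's inequality.

Next, with $W_{\le j}$ and $W_{<j}$ denoting partial sums of the expansion,
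$$Q_h(W,\widetilde W)=Q_h(W_{-1},\widetilde W_{-1})+\sum_{j=0}^{N-1}\big(Q_h(W_{\le j},\widetilde W_j)+Q_h(W_j,\widetilde W_{<j})\big).$$
Since $E\|W_{\le j}\|_{TV}\le2^{(j+1)/2}$, the $j$-th term has expected supremum at most $C_p2^{j/p'}$. This proves (a) for $p>1$. From now on, $p=1$.

*Step 2: pruning.* For $y\in[0,1]$, let $k_j(y)$ be the index of the level-$j$ cell containing $y$, and put
$$M_j(y)=\max_k\frac{|\zeta_{jk}|}{(1+|k-k_j(y)|)^{1/4}}.$$
For fixed $y$ these variables are independent. Their moments of each order are bounded uniformly in $j$ and $y$, since $\sum_k(1+|k|)^{-s/4}<\infty$ for $s>4$. Put $C_0=1+\sup_{j,y}EM_j(y)^4$. Markov's inequality for the 22nd central moment gives
$$P\Big(\sum_{j<N}M_j(y)^4>C_0N\Big)\le CN^{-11}.$$

The sum $\sum_{i\le j}M_i^4$ is constant on each level-$j$ cell. Call the cell *bad* if this sum exceeds $C_0N$. Delete $\zeta_{jk}$ if there is a bad level-$j$ cell whose index is within $C_0N$ of $k$. Each coefficient is deleted with probability at most $CN^{-10}$. Write
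$$W=W_{-1}+f+f^*,$$
where $f$ contains the surviving tents and $f^*$ the deleted ones. Decompose $\widetilde W=\widetilde W_{-1}+g+g^*$ in the same way. Extend $f$ and $g$ by zero outside $[0,1]$.

We first show that
$$E\sup_h|Q_h(W,\widetilde W)-Q_h(f,g)|\le C.\tag{12}$$
By (7), the terms $Q_h(W_{-1},\widetilde W)$ and $Q_h(W-W_{-1},\widetilde W_{-1})$ contribute at most $C$. Also by (7),
$$|Q_h(u,v)|\le2\Pi(u)\Pi(v),\qquad\Pi(u)=(\|u\|_{TV}\|u\|_\infty)^{1/2}.$$
The level-$j$ parts $f_j$ and $f_j^*$ both have expected supremum at most $C2^{-j/2}N^{1/2}$. Their expected total variations are at most $2^{j/2}$ and $C2^{j/2}N^{-5}$, respectively. Hence $E\Pi(f_j)\le CN^{1/4}$ and $E\Pi(f_j^*)\le CN^{-9/4}$. There are $3N^2$ products of level parts that involve $f^*$ or $g^*$. By independence each contributes at most $CN^{-2}$, and (12) follows.

The pruned functions have two properties that we need. First, deletion depends only on the absolute values of the coefficients. Conditioning on these and using the monotonicity of $\cosh$ on $[0,\infty)$, we get $E\exp\int\phi\,df\le\exp(\|\phi\|_2^2/2)$ for nonrandom $\phi$. Therefore
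$$P\Big(\Big|\int\phi\,df\Big|>\sqrt{2u}\,\|\phi\|_2\Big)\le2e^{-u}.\tag{13}$$

Second, they are regular at every point. Define $\bar M_j(y)$ like $M_j(y)$, using only surviving coefficients. Every survivor satisfies $\zeta_{jk}^4\le C_0N$, because its own cell is not bad. If the level-$j$ cell of $y$ is bad, all survivors have $|k-k_j(y)|>C_0N$, so $\bar M_j(y)\le1$. The remaining levels form an initial segment, over which $\sum M_j(y)^4\le C_0N$. Thus $\sum_j\bar M_j(y)^4\le(C_0+1)N$ for all $y$.

For $r\in\mathbb Z$, put
$$v_r(y)=2^{r/2}\sup_{|u|\le2^{-r}}|f(y+u)-f(y)|.$$
The slopes and heights of the tents give
$$v_r(y)\le\sum_j2^{-|j-r|/2}(2+2^{j-r})^{1/4}\bar M_j(y)\le2\sum_j2^{-|j-r|/4}\bar M_j(y).$$
By Young's convolution inequality,
$$\sum_{r\in\mathbb Z}v_r(y)^4\le CN\qquad\text{for every }y\in[0,1].\tag{14}$$
From (14) and the bound on the survivors we also obtain
$$|f(y)-f(y')|\le CN^{1/4}|y-y'|^{1/2},\qquad\|f'\|_\infty\le CN^{1/4}2^{N/2}.\tag{15}$$

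The same statements hold for $g$. With $v_r$ now computed from $g$, set
$$\Xi_r(y)=\sum_{i\ge0}\big(2^iv_{r-i}(y)^2-4^i\big)_+.$$
Given $u\in\mathbb R$, take the least $i\ge0$ with $|u|\le2^{i-r}$. This gives the first inequality in
$$2^r\big(g(y+u)-g(y)\big)^2\le\Xi_r(y)+1+4(2^ru)^2,\qquad\sum_r\Xi_r(y)\le CN.\tag{16}$$
The second follows from (14), because $\sum_{i\ge0}(2^iv^2-4^i)_+\le2v^4$.

*Step 3: chaining over Lipschitz graphs.* Condition on $g$. For $I=[a,b]\subset[0,1]$ and a $3$-Lipschitz function $\psi:I\to[0,1]$, let $T(I,\psi)$ be the integral in (9). We claim that for $t\ge0$, with probability at least $1-e^{-t}$,
$$|T(I,\psi)|\le CN^{1/4}(N+t)^{1/2}|I|\qquad\text{for all }I,\psi.\tag{17}$$
If $|I|\le2^{1-N}$, then (15) gives $|T(I,\psi)|\le CN^{1/2}|I|$. For longer intervals, (15) shows that moving the endpoints inward to $2^{-N}\mathbb Z$ changes $T$ by at most $CN^{1/2}|I|$. So we may assume that $a,b\in2^{-N}\mathbb Z$. Below, $\|\cdot\|_2$ is the norm of $L^2(I)$.

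Let $w_0$ be the largest power of two not exceeding $|I|N^{-1/2}$. For $0\le j\le N$, put $w_j=2^{-j}w_0$ and $\delta_j=2^{-j}|I|$. Let $\bar\psi_j$ be the linear interpolant of $\psi$ at the nodes $a+k\delta_j$. Let $\psi_j$ be the interpolant of the same values rounded to $w_j\mathbb Z$.

The derivatives $\bar\psi_j'$, defined for all $j\ge0$, form a martingale bounded by $3$. Moreover $\|\bar\psi_{j+1}-\bar\psi_j\|_2\le\delta_j\|\bar\psi'_{j+1}-\bar\psi_j'\|_2$. Orthogonality and Young's convolution inequality give $\sum_j\delta_j^{-2}\|\psi-\bar\psi_j\|_2^2\le C|I|$. Consequently,
$$\sum_{j=0}^Nw_j^{-2}\|\psi-\psi_j\|_2^2\le CN|I|.\tag{18}$$
Put $\theta_j=\|g\circ\psi-g\circ\psi_j\|_2$. Apply (16) with $y=\psi(x)$ and $2^{-r}=w_j$, integrate over $I$, and sum over $j$. By (18), this gives $\sum_j\theta_j^2/w_j\le CN|I|$, and hence
$$\sum_{j=0}^N2^j\theta_j^2\le CN^{1/2}|I|^2.\tag{19}$$

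We now count the approximations. For $1\le j\le N$ and $0\le k\le2^j$, the numbers
$$z_{jk}=(\psi_j-\psi_{j-1})(a+k\delta_j)/w_j$$
are integers. Together with $\psi_{j-1}$ they determine $\psi_j$. Set
$$b_j=\sum_k(1+z_{jk}^2),\qquad u_j=C_1N+b_1+\dots+b_j.$$
Since $\psi_j-\psi_{j-1}$ is linear between nodes, $\delta_jw_j^2\sum_kz_{jk}^2\le6\|\psi_j-\psi_{j-1}\|_2^2$. Thus (18) gives $\sum_j2^{-j}b_j\le CN$, and so
$$\sum_{j=0}^N2^{-j}u_j\le CN.\tag{20}$$

There are at most $e^{CN}$ pairs $(I,\psi_0)$, and $\sum_{z\in\mathbb Z}e^{-(1+z^2)}<1$. For a large absolute constant $C_1$, the sum of $2e^{-u_j}$ over all $j\le N$ and all sequences $(I,\psi_0,\dots,\psi_j)$ is therefore at most $1$. By (13) and (15), with probability at least $1-e^{-t}$, all of the following bounds hold together:
$$|T(I,\psi_0)|\le CN^{1/4}|I|\sqrt{u_0+t},\qquad\Big|\int_I(g\circ\psi_j-g\circ\psi_{j-1})\,df\Big|\le(\theta_j+\theta_{j-1})\sqrt{2(u_j+t)}.$$
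By the Cauchy–Schwarz inequality, (19) and (20), their sum is at most $CN^{1/4}(N+t)^{1/2}|I|$. The two remaining terms of $T(I,\psi)$ are
$$\int_I(g\circ\psi-g\circ\psi_N)\,df\quad\text{and}\quad\big(g(\psi_0(a))-g(\psi(a))\big)\big(f(b)-f(a)\big).$$
By (15), each is at most $CN^{1/2}|I|$ in absolute value. This proves (17).

The same argument applies with $f$ and $g$ interchanged, and (15) implies (8). Proposition 3.1 now gives
$$P\Big(\sup_h|Q_h(f,g)|>CN^{1/4}(N+t)^{1/2}\Big)\le2e^{-t}.$$
Thus $E\sup_h|Q_h(f,g)|\le CN^{3/4}$. Together with (12), this proves (a). ∎

### 5.2. The lower bound for random signs

**Lemma 5.2.** *There is an absolute constant $c>0$ such that, if $n_0=\min(n_1,n_2)$ is large enough,*
$$E\max_{0\le t_1\le\dots\le t_{n_1}\le n_2}\ \sum_{i=1}^{n_1}\sum_{j\le t_i}\varepsilon_i\varepsilon'_j\ge c\sqrt{n_1n_2}\,(\log n_0)^{3/4}.$$

*Proof.* Let $b$ be a large even integer, to be fixed below. Put $N=[\frac12\log_bn_0]$ and $\tau=1/(4\sqrt N)$. For an interval $I\subset(0,1]$ and a function $\psi:I\to[0,1]$, define
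$$g(y)=\sum_{j\le n_2y}\varepsilon'_j,\qquad T(I,\psi)=\sum_{i/n_1\in I}\varepsilon_i\,g(\psi(i/n_1)).$$

A *state* of level $j$ is a $b$-adic interval $I$ of length $\delta=b^{-j}$ together with an affine function $\psi$ on $I$. The root is $(0,1]$ with the identity function. A state is *active* if $j<N$ and its slope lies in $[1/2,3/2]$. For an active state, put
$$\psi_\pm(x)=\psi(x)\pm\tau\operatorname{dist}(x,\partial I).$$
These functions are increasing, have the same end values as $\psi$, and are affine on each of the $b$ subintervals $I'$ of the next level.

Define values recursively. An inactive state has value $Y(I,\psi)=T(I,\psi)$. An active state has value
$$Y(I,\psi)=\max(Y_+,Y_-),\qquad Y_\pm=\sum_{I'}Y(I',\psi_\pm|_{I'}).$$
The value of the root equals $T((0,1],\psi)$ for some increasing $\psi$. It is therefore at most the maximum in the lemma.

Consider an active state. For large $n_0$ we have $n_0\tau\delta/b\ge\tau\sqrt{n_0}\ge8$. The variable $Y_\pm$ is the maximum of $T(I,\phi)$ over a nonrandom finite set of functions $\phi$ with $\|\phi-\psi_\pm\|_\infty\le\tau\delta/b$. The Efron–Stein inequality gives
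$$\operatorname{Var}\big(Y_\pm-T(I,\psi_\pm)\,\big|\,g\big)\le2\max_\phi\sum_{i/n_1\in I}\big(g(\phi(i/n_1))-g(\psi_\pm(i/n_1))\big)^2.$$
By Doob's inequality, applied to each summand, the right side has mean at most $Cn_1n_2\tau\delta^2/b$.

On the other hand, $T_0=T(I,\psi_+)-T(I,\psi_-)$ is a sum of at least $n_1n_2\tau\delta^2/16$ distinct products $\varepsilon_i\varepsilon_j'$. Hypercontractivity gives $E|T_0|\ge c\delta\sqrt{\tau n_1n_2}$. Given $g$, the variable $T_0$ is symmetric, so adding a function of $g$ cannot decrease $E|T_0|$. It follows that
$$E|Y_+-Y_-|\ge(c-Cb^{-1/2})\,\delta\sqrt{\tau n_1n_2}.$$
Fix $b$ so that the bracket is positive.

We now iterate the identity
$$E\max(Y_+,Y_-)=\tfrac12(EY_++EY_-)+\tfrac12E|Y_+-Y_-|.$$
Inactive states have mean value zero. Hence the root has mean value at least $c\sqrt{\tau n_1n_2}\sum_{j<N}\pi_j$. Here $\pi_j$ is the expected total length of the active intervals of level $j$ when every choice between $\psi_+$ and $\psi_-$ is made by a fair coin.

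Under these choices, the slope at a given point is a simple random walk with steps $\pm\tau$, started at $1$ and stopped on leaving $[1/2,3/2]$. Kolmogorov's inequality gives $\pi_j\ge1-4N\tau^2=3/4$. Since $N\sqrt\tau=N^{3/4}/2$, the lemma follows. ∎

### 5.3. Proof of Theorem 2.1

*Preliminaries.* A kernel in $\mathcal K_p$ has oscillation at most $2$, and $\alpha_A$ has total mass zero. We may therefore assume $|h|\le1$. For a signed measure $\beta$, let $\|\beta\|$ be its total variation norm. Let $\|\beta\|_{(p)}$ be the supremum of $|\int u\,d\beta|$ over all $|u|\le1$ of $p$-variation at most $1$.

The suprema below can be taken over fixed countable classes, so they are measurable. Indeed, given finite signed measures $\alpha,\beta$, average $h$ over the cells of a grid with rational endpoints, with respect to $(|\alpha|+\Phi)\otimes(|\beta|+\Phi)$, where $\Phi$ is the standard normal law. The resulting step kernel belongs to $\mathcal K_p$ by convexity. As the grid is refined, it converges to $h$ in $L^1(|\alpha|\otimes|\beta|)$. After a slight shrinking, its values can be made rational. The same argument applies to $\|\beta\|_{(p)}$.

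We also need a maximal inequality. Let $Y(A)\ge0$ be subadditive in the interval $A\subset\{1,\dots,n\}$, and let $s>2$. Then
$$\|Y(A)\|_{L^s}\le K|A|^{1/2}\ \text{ for all }A\quad\Longrightarrow\quad\Big\|\max_AY(A)\Big\|_{L^s}\le C_sK\sqrt n.\tag{21}$$
To see this, split $A$ into dyadic intervals, at most two of each length. The maximum then has norm at most $2K\sum_{2^j\le n}(n2^{-j})^{1/s}2^{j/2}$. The same argument applies to a function $Y(A,B)$ of two disjoint intervals that is subadditive in each: a bound $K(|A||B|)^{1/2}$ gives the bound $C_sKn$ for the maximum.

*Reduction to independent observations.* Put $\rho=1-\kappa$. By (2), we may realize the sequence as
$$\xi_i=\sqrt\rho\,\eta_i+\sqrt{1-\rho}\,\xi_i'.$$
Here $\eta$ is stationary Gaussian with variance $1$ and covariances $\gamma(j)/\rho$ for $j\neq0$. The $\xi_i'$ are independent standard normal variables, independent of $\eta$.

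Let $e_k=H_k/\sqrt{k!}$ and $\nu_k=dJ_k/\sqrt{k!}$, so that $\|\nu_k\|\le1$. Given $\eta$, the $X_i$ are independent. By Mehler's formula, $\xi_i$ has conditional density $p_i=\sum_k\rho^{k/2}e_k(\eta_i)e_k$ with respect to $\Phi$. Thus $X_i$ has conditional law $P_i=\sum_k\rho^{k/2}e_k(\eta_i)\nu_k$. We obtain $\alpha_A=\beta_A+\sigma_A$, where
$$\beta_A=\sum_{i\in A}(\delta_{X_i}-P_i),\qquad\sigma_A=\sum_{k\ge1}s_k(A)\nu_k,\qquad s_k(A)=\sum_{i\in A}\big(\rho^{k/2}e_k(\eta_i)-1_{\{k\le q\}}e_k(\xi_i)\big).$$

We have $\|s_k(A)\|_{L^2}\le C\rho^{k/2}|A|^{1/2}$. For $k>q$ this follows from (3). For $k\le q$ it holds because the summands are conditionally independent and centered. Each $s_k(A)$ lies in the $k$-th Wiener chaos. Choose $s\in(2,4]$ with $(s-1)\rho<1$. Hypercontractivity, summation over $k$ and (21) give
$$\Big\|\max_A\|\sigma_A\|\Big\|_{L^s}\le C\sqrt n.\tag{22}$$

Next, symmetrize conditionally on $\eta$ and arrange the observations in increasing order. Lemma 5.1(b), hypercontractivity and (21) give
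$$\Big\|\max_A\|\beta_A\|_{(p)}\Big\|_{L^4}\le C\sqrt n\,\omega_p'(n).\tag{23}$$
For $h\in\mathcal K_p$ with $|h|\le1$,
$$\Big|R_n(\lambda,h)-\iint h\,d\beta_A\,d\beta_B\Big|\le\|\sigma_A\|\,\|\beta_B\|_{(p)}+\|\beta_A\|_{(p)}\|\sigma_B\|+\|\sigma_A\|\,\|\sigma_B\|.\tag{24}$$
By (22) and (23), the maximum of the right side over $\lambda$ has mean at most $Cn\omega_p'(n)$.

*Proof of (i).* For disjoint intervals $A,B$ and a class $\mathcal H$ of kernels, put
$$Y_{\mathcal H}(A,B)=\sup_{h\in\mathcal H}\Big|\iint h\,d\beta_A\,d\beta_B\Big|.$$
Symmetrize in each sample, conditionally on $\eta$. After both samples have been ordered, the matrix $(h(X_i,X_j))$ belongs to $\mathcal M_p$. Lemma 5.1(a) and hypercontractivity give
$$E\big[Y_{\mathcal K_p}(A,B)^4\,\big|\,\eta\big]^{1/4}\le C_p\sqrt{|A||B|}\;\omega_p(n),\tag{25}$$
with $C_p$ depending only on $p$. Now (i) follows from (24) and the two-interval version of (21).

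*Proof of (ii).* Fix $\lambda$, and let $\mathcal H$ be $\mathcal W$ or $\mathcal K_1$. Resampling one observation in $A$ changes $Y_{\mathcal H}$ by at most $2\|\beta_B\|_{(1)}$, and similarly for $B$. The Efron–Stein inequality and (23) give $E\operatorname{Var}(Y_{\mathcal H}\mid\eta)\le Cn^2$. Together with (24), this shows that
$$\sup_{h\in\mathcal H}|R_n(\lambda,h)|=E[Y_{\mathcal H}\mid\eta]+O_P(n).\tag{26}$$
The upper bound follows from (25).

For the lower bound, two applications of the left symmetrization inequality give
$$4E[Y_{\mathcal W}\mid\eta]\ge E\Big[\sup_{h\in\mathcal W}\Big|\sum_{i\in A}\sum_{j\in B}\varepsilon_i\varepsilon_j'\iint h\,d(\delta_{X_i}-P_i)\,d(\delta_{X_j}-P_j)\Big|\ \Big|\ \eta\Big].$$
We have
$$E\Big\|\sum_{i\in A}\varepsilon_iP_i\Big\|^2\le\sum_{i\in A}E\|p_i\|_{L^2(\Phi)}^2=\frac{|A|}{1-\rho},\qquad E\Big\|\sum_{i\in A}\varepsilon_i\delta_{X_i}\Big\|_{(1)}^2\le C|A|,$$
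and likewise for $B$. As in (24), omitting the $P_i$ and $P_j$ therefore changes the conditional expectation by $O_P(n)$.

The $P_i$ are absolutely continuous with respect to $F$, so the observations are almost surely distinct. After each sample has been ordered, the kernels in $\mathcal W$ realize every staircase matrix in Lemma 5.2. Hence
$$E[Y_{\mathcal W}\mid\eta]\ge c\sqrt{|A||B|}\,\big(\log\min(|A|,|B|)\big)^{3/4}-O_P(n),$$
with $c$ absolute. By (26), this proves the lower bound.

*Proof of (iii).* Let $h$ be $(2n)^{-1/p}$ times the indicator of $\{X_i:i\in A\}\times\{X_j:j\in B\}$. This kernel belongs to $\mathcal K_p$. The measures $dJ_k$ have no atoms, so $R_n(\lambda,h)=(2n)^{-1/p}|A||B|$. ∎

### 5.4. Proof of Theorem 2.2

Choose $q\ge\max(m,[1/D])$, and put
$$t_n^2=d_n^2+n\omega_p(n),\qquad\Sigma_k(n)=\sum_{j=0}^n|\gamma(j)|^k.$$
For $k\ge1$, hypercontractivity gives
$$\|S_k(A)\|_{L^4}^2\le C_k|A|\,\Sigma_k(n).\tag{27}$$
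By (1), $\gamma$ is eventually positive and regularly varying, so $n\Sigma_m(n)=O(d_n^2+n)$. Since $\gamma(j)\to0$, we have $\Sigma_k(n)=o(\Sigma_m(n))+O(1)$ for $k>m$. Thus (21), (22) and (23) give
$$\max_A|S_m(A)|=O_P(t_n),\qquad\max_A|S_k(A)|=o_P(t_n)\quad(m<k\le q),\qquad\max_A\|\alpha_A\|_{(p)}=o_P(t_n).$$

By (4) and the definition of $m$,
$$\sum_{i\in A}(\delta_{X_i}-F)=\sum_{k=m}^q\frac{S_k(A)}{k!}\,dJ_k+\alpha_A.$$
All these measures have mass zero, so we may again assume $|h|\le1$. Multiplying the expressions for $A$ and $B$, we obtain, uniformly in $\lambda$ and $h\in\mathcal K_p$,
$$V_n(\lambda,h)-\frac{a_{mm}(h)}{(m!)^2}S_m(A)S_m(B)=R_n(\lambda,h)+o_P(t_n^2).\tag{28}$$

If (6) holds, then $t_n\sim d_n$, and (5) follows from Theorem 2.1(i).

If (6) fails, then $t_n^2=O(n\omega_p(n))$ along a subsequence. Take $\lambda=1/2$ in Theorem 2.1(ii) or (iii). Along that subsequence, with probability tending to one, the supremum of the absolute value of (28) is at least $cn\omega_p(n)\ge c'd_n^2$. So (5) fails.

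Finally, (6) implies $mD\le1$. For $mD<1$, the process $d_n^{-1}\sum_{i\le n\lambda}H_m(\xi_i)$ converges in $D[0,1]$ to the Hermite process (Dobrushin and Major 1979; Taqqu 1979). For $mD=1$, its finite-dimensional distributions converge to those of Brownian motion (Breuer and Major 1983, Theorem 1′), and (27) gives tightness. Both limits are continuous, and $a_{mm}$ is bounded on $\mathcal K_p$. The last assertion now follows from (5) and the continuous mapping theorem. ∎
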